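\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\TV}{\mathsf{TV}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
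\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Convergence of Diffusion Models with Large Score Error\\ Under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for diffusion models under the manifold hypothesis compare the sampler with the data, and they stop being informative once the accumulated squared score error exceeds one. We study the error that additional steps can still remove in this regime: the distance between DDPM and the continuous-time SDE of the same network. Let the data lie on a $d$-dimensional manifold in $\R^D$. Let the network be any bounded measurable function whose squared error along its own trajectories is at most $\cE$ times the noise variance. We prove that the unmodified DDPM update, run on a suitable random grid, reaches total variation error $\eps$ in
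\[
\widetilde O\bigg(\frac{d\sqrt{1+\cE}}{\eps}+\frac{\cE(1+\cE)}{\eps^2}\bigg)
\]
steps, with no dependence on $D$ or on the regularity of the network. We also prove that for $\cE\ge1$ the second term is necessary, up to logarithms, on every grid. Linear convergence in $d$ therefore survives any fixed score error. When the error of the network is a constant fraction of the optimal denoising error, the worst-case number of steps is quadratic in $d$.
\end{abstract}

\section{Introduction}

A diffusion model \citep{ho,song} is an SDE whose drift is given by a trained denoising network. To draw a sample one discretizes this SDE, and each step costs one evaluation of the network. A few hundred steps usually suffice, even when the ambient dimension $D$ exceeds $10^5$.

The leading explanation is the manifold hypothesis, which says that the data lie on a manifold of dimension $d\ll D$. For general data, the DDPM sampler needs a number of steps that is polynomial \citep{chen23}, and in fact at most nearly linear \citep{benton}, in $D$. \citet{liyan} and \citet{azangulov} obtained bounds polynomial in $d$. Then \citet{pad}, and independently \citet{hwc}, showed that $\widetilde O(d/\eps^2)$ steps give Kullback--Leibler (KL) error $\eps^2$. \citet{liang} improved this to $\widetilde O(d/\eps)$ steps for error $\eps$ in total variation (TV).

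All of these bounds contain the accumulated score error as an additive term, and they certify nothing in TV unless it is below one. Trained networks are far from this regime. Up to endpoint terms, the difference between the variational bounds of two models is the difference between their accumulated squared score errors. On CIFAR-10, good models differ by tenths of a bit per dimension \citep{kingma}, and one tenth of a bit per dimension is more than $200$ nats per image. Guidance and fine-tuning move the drift away from the true score on purpose. For such networks, asking how many steps are enough means asking how quickly DDPM approaches the SDE of the network itself.

Existing arguments do not answer this question. The proof of \citet{pad} rests on the fact that the exact denoiser is a martingale along the reverse process, which is false for an inaccurate network. The classical analysis of the Euler scheme does apply, but it brings back $D$ and the Lipschitz constant of the network.

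\subsection*{Our Contribution}

We bound the iteration complexity of DDPM for networks with an error of any size $\cE$. Here $\cE$ bounds the squared error of the denoiser, in units of the noise variance, along the trajectories of the model. The network need not be continuous or a gradient field.

Theorem~\ref{thm:main} shows that $\widetilde O(d\sqrt{1+\cE}/\eps+\cE(1+\cE)/\eps^2)$ steps suffice. The update rule is the usual one, and only the step sizes are randomized. At $\cE=0$ we recover the rate $d/\eps$, with the usual additive $L^2$ score error. For every fixed $\cE$ the bound is linear in $d$, and its leading term as $\eps\to0$ depends on $d$ only through logarithms.

Theorem~\ref{thm:lower} shows that the term $\cE^2/\eps^2$ cannot be removed by any deterministic or random choice of step sizes. Hence linear convergence fails in the worst case once $\cE$ exceeds $\sqrt d$ by more than logarithmic factors. In our units the optimal denoiser has error of order $d$, so a network with constant relative error has $\cE\asymp d$. For this class the two theorems give the iteration complexity $d^2/\eps^2$, up to logarithms.

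The upper bound has two main ingredients. The first is an exact Volterra equation for the density of the Euler scheme on a Poisson grid. It lets us compare marginal laws without comparing the network at two different points. The second is an exponential version of the martingale telescoping of \citet{pad}, which is strong enough to survive the change of measure from the data to the model.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:scheme} describes the sampler. The results are stated in Section~\ref{sec:main}, and the upper bound is proved in Section~\ref{sec:proof}. The lower bound is proved in Appendix~\ref{app:lower}.

\paragraph{Related work:} \citet{bj} proved that the Euler scheme with a randomized time variable has order $1/2$ in TV for bounded measurable drifts. They work in a fixed dimension with a fixed drift bound, whereas our question is how the error depends on these two quantities. We share with them the use of random times and of Duhamel's formula.

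For accurate scores, samplers based on rejection are faster than DDPM. \citet{ccdr} obtain polylogarithmic dependence on $1/\eps$. \citet{settling} and \citet{wz} reach the square root of the dimension, matching the lower bound of \citet{xp}. The correctors of \citet{settling} and \citet{wz} use a Duhamel expansion and the dimension-free estimate \eqref{eq:Kbound} below. All of these guarantees require a small score error. For DDPM with exact scores, \citet{jiao} prove a lower bound of order $\sqrt D/\eps$ on a Gaussian example.

\citet{gmrr} study how score errors affect the continuous-time SDE, and they leave its discretization aside. Under our assumptions, any TV guarantee for that SDE passes to DDPM by the triangle inequality. \citet{alieva} allow large errors and long steps, and prove recovery of the support rather than of a distribution.

\section{Preliminaries}\label{sec:prelim}

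\subsection{Diffusion Models}

Let $X_0\sim\mu$, and let $X_u$ be the Ornstein--Uhlenbeck process started at $X_0$. Its marginals are those of $c_uX_0+\sigma_uZ$, where $c_u=e^{-u}$, $\sigma_u^2=1-e^{-2u}$ and $Z\sim\cN(0,\Id_D)$. We use the signal-to-noise ratio as the clock and set
\[
t=c_u^2/\sigma_u^2,\qquad Y_t=(c_u/\sigma_u^2)X_u,\qquad\text{so that}\quad 1+t=\sigma_u^{-2}.
\]
Stopping early at $u=\delta$ means stopping at $\Gamma:=c_\delta^2/\sigma_\delta^2\le1/(2\delta)$. We assume $\Gamma\ge1$.

These are the coordinates of stochastic localization \citep{montanari,benton}. The process $Y_t-tX_0$ is a Brownian motion independent of $X_0$. The law of $X_0$ given $(Y_s)_{s\le t}$ is $\pi_{t,Y_t}$, where
\[
\pi_{t,y}(dx)\propto\exp\big(\ip{x,y}-t|x|^2/2\big)\,\mu(dx).
\]
Its mean $m_t(y)$ is the exact denoiser, and the reverse SDE reads $dY_t=m_t(Y_t)\,dt+dW_t$ with $Y_0=0$. Throughout, $W$ denotes a standard Brownian motion.

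A model is a bounded Borel function $\hat m:[0,\Gamma]\times\R^D\to\R^D$. It defines the process
\begin{equation}\label{eq:model}
d\hat Y_t=\hat m_t(\hat Y_t)\,dt+dW_t,\qquad \hat Y_0=0,
\end{equation}
which has a unique law by Girsanov's theorem. Our goal is to sample $\hat Y_\Gamma$. The supremum of $|\hat m|$ never enters our bounds. By Tweedie's formula, the corresponding scores satisfy $\sigma_u^2|\hat s_u-s_u|^2=t|\hat m_t-m_t|^2$.

\subsection{Assumptions and Notation}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_p$ for the $L^p$ norm of a random variable or vector. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

\begin{assumption}\label{as:data}
The measure $\mu$ is supported on a compact set $M\subset\R^D$ with $0\in M$ and $\diam M\le1$. The set $M$ can be covered by at most $e^{d_\delta-1}$ closed balls of radius $\Gamma^{-1/2}$.
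\end{assumption}

Suppose that $M$ is a closed $d$-dimensional manifold with reach at least $e^{-C}$ and volume at most $e^{dC}$, as in \citet{pad}. Then one can take
\begin{equation}\label{eq:cover}
d_\delta\lesssim d\big(C+\log(d/\delta)\big),
\end{equation}
see Appendix~\ref{app:manifold}. We need no bounds on the density of $\mu$.

\begin{assumption}\label{as:model}
There are $\cE\ge0$ and $\eta\in[0,1]$ such that, on an event of probability at least $1-\eta$,
\[
(1+t)\,|\hat m_t(\hat Y_t)-m_t(\hat Y_t)|^2\le\cE\qquad\text{for all }t\in[0,\Gamma].
\]
\end{assumption}

The accumulated squared error $\int_0^\Gamma|\hat m_t-m_t|^2dt$ may thus be as large as $\cE\log(1+\Gamma)$. A guidance term or a fine-tuning control can be counted as part of the error.

\begin{remark}
Assumption~\ref{as:model} is a bound along the trajectories of the model, and not an average over noised data. A large error can steer $\hat Y$ into regions that noised data almost never visit, and an average over the data says little about the network there.
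\end{remark}

\section{Discretization Scheme}\label{sec:scheme}

A \emph{grid} is a finite sequence $0=\tau_0<\tau_1<\dots$ that ends at $\Gamma$, with steps $\gamma_j=\tau_{j+1}-\tau_j$. It may be random, in which case it is independent of all other randomness. We write $K$ for its expected number of steps.

Given $Y_{\tau_j}$ and $X_0$, the next state of the exact process has law $\cN(Y_{\tau_j}+\gamma_jX_0,\gamma_j\Id_D)$. DDPM samples from this law with $X_0$ replaced by the prediction of a Borel network $\tilde m$:
\begin{equation}\label{eq:ddpm}
\bar Y_{\tau_{j+1}}=\bar Y_{\tau_j}+\gamma_j\,\tilde m_{\tau_j}(\bar Y_{\tau_j})+\sqrt{\gamma_j}\,Z_j,\qquad \bar Y_0=0,\qquad Z_j\overset{i.i.d.}{\sim}\cN(0,\Id_D).
\end{equation}
This is the update analyzed by \citet{pad}. In our coordinates it is the Euler scheme.

The case of main interest is $\tilde m=\hat m$. To include the classical setting $\hat m=m$ in the same statement, we allow the two functions to differ and define
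\begin{equation}\label{eq:score}
\eps_{score}^2:=\E\sum_j\gamma_j\big|\tilde m_{\tau_j}(\hat Y_{\tau_j})-\hat m_{\tau_j}(\hat Y_{\tau_j})\big|^2 .
\end{equation}
When $\hat m=m$, this is the usual $L^2$ score error, averaged over the grid. When $\tilde m=\hat m$, it is zero however inaccurate the network is.

Without regularity assumptions the grid has to be random, because changing a network at finitely many fixed times changes \eqref{eq:ddpm} but not \eqref{eq:model}. We use deterministic knots $t_k$ and fill each block $[t_k,t_{k+1})$ with a Poisson process of intensity $n/(t_{k+1}-t)$. Equivalently, each step multiplies the time left in the block by $V^{1/n}$, with $V$ uniform on $[0,1]$. The step that leaves a point $t$ then has mean $(t_{k+1}-t)/(n+1)$. So the intensity times the mean step is the constant $n/(n+1)$, and all times inside the block receive the same weight on average.

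\section{Main Results}\label{sec:main}

\begin{definition}\label{def:grid}
Fix $\eps\in(0,1/4]$, and increase $\cE$ if necessary so that $\cE\ge\eps^2$. For a sufficiently large absolute constant $C_0$, let
\begin{gather*}
\ell=\log\frac{(d_\delta+\cE)(1+\Gamma)}{\eps},\qquad
\Lambda=C_0\big(d_\delta+(1+\cE)\ell\big),\qquad
\kappa=\frac1{C_0\Lambda\ell},\\
n=\bigg\lceil\frac{\ell^2\sqrt{1+\cE}}{\eps}+\frac{\kappa\ell^2\cE(1+\cE)}{\eps^2}\bigg\rceil .
\end{gather*}
The knots are $t_k=\min\{(1+\kappa)^k-1,\Gamma\}$ for $k\le J$, where $J$ is the first index with $t_J=\Gamma$. Put $H_k=t_{k+1}-t_k$ and $\zeta=\eps^2/J$. The grid consists of the knots together with independent Poisson processes of intensity $n/(t_{k+1}-t)$ on the intervals $(t_k,t_{k+1}-\zeta H_k)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:model} hold, and run DDPM \eqref{eq:ddpm} on the grid of Definition~\ref{def:grid}. Then
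\[
\TV(\bar Y_\Gamma,\hat Y_\Gamma)\lesssim\eps+\sqrt\eta+\eps_{score},
\]
and the expected number of steps satisfies
\begin{equation}\label{eq:steps}
K\lesssim\ell^6\bigg(\frac{d_\delta\sqrt{1+\cE}}{\eps}+\frac{\cE(1+\cE)}{\eps^2}\bigg).
\end{equation}
\end{theorem}

Distances between random variables are distances between their laws, and the law of $\bar Y_\Gamma$ includes the randomness of the grid. The first term of \eqref{eq:steps} is the cost of following the geometry of the data. The second comes from the interaction of the error with itself over times comparable to one step. For $\hat m=m$ the theorem says that $\widetilde O(d_\delta/\eps)$ steps bring DDPM within $O(\eps+\eps_{score})$ of the early-stopped data distribution.

\paragraph{Tightness of the quadratic bound.} The second term cannot be removed by a better analysis or by a better schedule.

\begin{theorem}\label{thm:lower}
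Let $\mu$ be any compactly supported distribution on $\R^{D-2}\times\{0\}\subset\R^D$, and let $\cE\ge1$. For every deterministic or random grid with expected number of steps at most $K$, there is a model $\hat m$ with $\sup_{t,y}(1+t)|\hat m_t(y)-m_t(y)|^2\le\cE$ for which DDPM with $\tilde m=\hat m$ satisfies
\[
\TV(\bar Y_\Gamma,\hat Y_\Gamma)\gtrsim\frac1{\log^8(2K)}\,\min\bigg\{1,\frac{\cE}{\sqrt K}\bigg\}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\mu$ satisfy Assumption~\ref{as:data} and be supported on $\R^{D-2}\times\{0\}$. Let $K^*$ be the infimum of $K$ over the grids on which DDPM with $\tilde m=\hat m$ has TV error at most $\eps\le1/4$ for every model satisfying Assumption~\ref{as:model} with $\eta=0$. Suppose that $\cE\ge\max\{1,(\eps d_\delta)^{2/3}\}$ and that $\eps\log^8(2\cE/\eps)$ is below a small absolute constant. Then
\[
\ell^{-16}\,\frac{\cE^2}{\eps^2}\lesssim K^*\lesssim\ell^{6}\,\frac{\cE^2}{\eps^2}.
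\]
\end{corollary}

\begin{proof}
The condition on $\cE$ makes the second term of \eqref{eq:steps} dominant, and we apply Theorem~\ref{thm:main} with a constant multiple of $\eps$. For the lower bound we may assume $K\le\cE^2/\eps^2$, so that $\log(2K)\lesssim\log(2\cE/\eps)\le\ell$. If the error is at most $\eps$, the minimum in Theorem~\ref{thm:lower} cannot equal $1$. Hence $\cE/\sqrt K\lesssim\eps\ell^8$.
\end{proof}

For a manifold and $\cE\asymp d$, this is the rate $d^2/\eps^2$ announced above. For $\mu=\delta_0$ and $\Gamma=1$ it is a statement about general SDEs $dU_t=b_t(U_t)\,dt+dW_t$ on $[0,1]$. Over Borel drifts with $|b|\le R$, where $R\ge1$, the Euler scheme on the best grid needs $R^4/\eps^2$ steps up to logarithms, uniformly in the dimension $D\ge2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The lemmas of this section are proved in Appendix~\ref{app:lemmas}. Definition~\ref{def:grid} gives $\ell\ge2$ and
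\begin{equation}\label{eq:params}
H_k\le\kappa(1+t_k),\quad H_{k+1}\le(1+\kappa)H_k,\quad \kappa J\le3\ell,\quad J\le C_0^2e^{3\ell},\quad \log(1+n)\lesssim\ell .
\end{equation}
Therefore
\[
K=J\big(1+n\log\zeta^{-1}\big)\lesssim\frac{n\ell^2}{\kappa}\lesssim\frac{\ell^5\big(d_\delta+(1+\cE)\ell\big)\sqrt{1+\cE}}{\eps}+\frac{\ell^4\cE(1+\cE)}{\eps^2},
\]
which implies \eqref{eq:steps}. It remains to bound the error.

The core of the proof is an estimate for a single block. It treats a drift that is an exact denoiser for a localized prior, plus an arbitrary bounded perturbation.

\begin{lemma}\label{lem:block}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $0\le r\le R$ and $R^2H\le c_0$. Let $\nu$ be a probability measure on $\{|\xi|\le R\}$ with mean zero and covariance $\Sigma$, and put
\[
Z_s(x)=\int e^{\ip{\xi,x}-s|\xi|^2/2}\,\nu(d\xi),\qquad a_s=\nabla\log Z_s .
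\]
Let $b$ be a Borel drift with $|b-a|\le r$ everywhere. Let $U$ solve $dU_s=b_s(U_s)\,ds+dW_s$ with $U_0=0$. Let $\bar U$ be its Euler scheme on the infinite grid formed by $0$ and a Poisson process of intensity $n/(H-s)$ on $(0,H)$. Then
\[
\KL(U_H\,\|\,\bar U_H)\lesssim\big(r^2H+H^2\norm{\Sigma}_F^2\big)\bigg(\frac{r^2H}{n}+\frac{\log^2(1+n)}{n^2}\bigg).
\]
\end{lemma}

To apply the lemma, we replace $\hat m$ by a surrogate that has this form on every block. Set
\[
R_k^2=\frac{\Lambda}{1+t_k},\qquad r_k^2=\frac{4\cE}{1+t_k},\qquad A=C_0(1+\cE)\ell^2 .
\]
Then $r_k\le R_k$, $R_k^2H_k\le1/(C_0\ell)$ and $r_k^2H_k\le4\kappa\cE$.

Fix a continuous path $y$. Let $B_k$ be the closed ball of radius $R_k/2$ around $m_{t_k}(y_{t_k})$. Let $\pi_k'$ be the posterior $\pi_{t_k,y_{t_k}}$ conditioned on $B_k$, or the point mass at the center if $B_k$ has zero mass. Write $v_k$ and $\Sigma_k'$ for its mean and covariance. For $t\in[t_k,t_{k+1})$, let $m_t'$ be the mean of the probability measure proportional to
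\[
\exp\big(\ip{x,y_t-y_{t_k}}-(t-t_k)|x|^2/2\big)\,\pi_k'(dx).
\]
Call block $k$ \emph{active} if $\sum_{j\le k}H_j^2\norm{\Sigma_j'}_F^2\le A$. For $t$ in block $k$, define
\[
f_t(y)=\begin{cases}m_t'+\clip_{r_k}\big(\hat m_t(y_t)-m_t'\big)&\text{if block $k$ is active},\\0&\text{otherwise},\end{cases}
\]
where $\clip_r$ is the projection onto the ball of radius $r$ around the origin. This drift is bounded. It depends on the path only through $y_t$ and the values at the knots up to time $t$. On an active block it stays within $2R_k$ of $v_k$. The next lemma is the only place where Assumption~\ref{as:data} is used.

\begin{lemma}\label{lem:surrogate}
With probability at least $1-\eta-3\eps^2$, we have $f_t(\hat Y)=\hat m_t(\hat Y_t)$ for all $t\in[0,\Gamma)$.
\end{lemma}

We also need two standard stopping arguments.

\begin{lemma}\label{lem:stop}
(i) Let $w_k\in[0,1]$ be $\cF_{k+1}$-measurable for a filtration $(\cF_k)$, and let $h_k=\E[w_k\mid\cF_k]$. Then
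\[
\tfrac13\,\E\min\Big\{1,\sum_kh_k\Big\}\le\E\min\Big\{1,\sum_kw_k\Big\}\le2\,\E\min\Big\{1,\sum_kh_k\Big\}.
\]
(ii) Consider two Euler schemes started at $0$ on the same grid, with non-anticipating drifts $f$ and $\tilde f$. Their laws are within $2\sqrt{\E\min\{1,w\}}$ in TV, where $w=\sum_j\gamma_j|f_{\tau_j}-\tilde f_{\tau_j}|^2$ is evaluated along the first scheme.
\end{lemma}

Let $U$ solve $dU_t=f_t(U)\,dt+dW_t$ with $U_0=0$. Let $\bar U$ be its Euler scheme on our grid, interpolated by $d\bar U_t=f_{\tau_j}(\bar U)\,dt+dW_t$ on $[\tau_j,\tau_{j+1})$. The Girsanov densities of $U$ and $\hat Y$ with respect to Wiener measure agree almost everywhere on the set of paths along which their drifts agree. By Lemma~\ref{lem:surrogate}, the path laws therefore satisfy
\begin{equation}\label{eq:sde-close}
\TV(U,\hat Y)\le\eta+3\eps^2 .
\end{equation}

Next we compare $U$ and $\bar U$ at the knots. We call the vector of values at the knots the \emph{skeleton} of a process. Let $\bar U^\infty$ be the scheme obtained by continuing each Poisson process to the end of its block. Condition on the skeleton up to $t_k$. If block $k$ is inactive, both $U$ and $\bar U^\infty$ move as Brownian motions. If it is active, write $y_{t_k+s}=y_{t_k}+sv_k+x$, and let $\nu$ be $\pi_k'$ translated by $-v_k$. Then $\nu$ is centered and supported in the ball of radius $R_k$, and $m'_{t_k+s}-v_k=a_s(x)$. So Lemma~\ref{lem:block} applies with $b=f-v_k$. By the chain rule, the KL divergence between the skeletons of $U$ and $\bar U^\infty$ is
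\[
\lesssim(\kappa J\cE+A)\bigg(\frac{\kappa\cE}{n}+\frac{\ell^2}{n^2}\bigg)\lesssim(1+\cE)\ell^2\bigg(\frac{\kappa\cE}{n}+\frac{\ell^2}{n^2}\bigg)\lesssim\eps^2 .
\]
Given the Poisson points, the drifts of $\bar U$ and $\bar U^\infty$, viewed as functions of the path, differ only during the last $\zeta H_k$ units of block $k$, and there by at most $4R_k$. By Girsanov's theorem their KL divergence is at most $8\zeta\sum_kR_k^2H_k\le\eps^2$. The Hellinger distance $\mathsf H(p,q)=\norm{\sqrt p-\sqrt q}_{L^2}$ is a metric with $\TV\le\mathsf H\le\sqrt{\KL}$. Hence
\begin{equation}\label{eq:skeleton}
\mathsf H\big((U_{t_k})_{k\le J},(\bar U_{t_k})_{k\le J}\big)\lesssim\eps .
\end{equation}

It remains to replace $f$ by $\tilde m$ in the scheme. This involves the points between the knots, about which \eqref{eq:skeleton} says nothing. For a path $y$ and a grid, put
\[
w_k(y)=\min\Big\{1,\sum_{j:\,\tau_j\in[t_k,t_{k+1})}\gamma_j\,|f_{\tau_j}(y)-\tilde m_{\tau_j}(y_{\tau_j})|^2\Big\}.
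\]
Let $h_k$ and $\bar h_k$ be the conditional means of $w_k(U)$ and $w_k(\bar U)$, given the respective path and the grid up to time $t_k$. Both are functions of the skeleton up to $t_k$. By \eqref{eq:score}, \eqref{eq:sde-close} and Lemma~\ref{lem:stop}(i),
\begin{equation}\label{eq:h}
\E\min\Big\{1,\sum_kh_k(U)\Big\}\lesssim\eps_{score}^2+\eta+\eps^2 .
\end{equation}
For any function $\varphi$ with values in $[0,1]$ we have $\int\varphi\,p\le2\int\varphi\,q+2\mathsf H^2(p,q)$. So \eqref{eq:skeleton} shows that \eqref{eq:h} also holds with $h_k(\bar U)$ in place of $h_k(U)$.

Now fix the skeleton up to $t_k$ and the grid. On block $k$ the drifts of $\bar U$ and $U$ differ by at most $4R_k$. Under the law of $\bar U$, the log-likelihood ratio of $\bar U$ to $U$ on this block is therefore $N+\frac12\ip N$, where $N$ is a continuous martingale with $\ip N\le16/(C_0\ell)\le1$. It exceeds $1$ with probability at most
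\[
\PP(N>1/2)\le e^{-C_0\ell/128}\le\eps^2/J,
\]
by \eqref{eq:params} and the choice of a large $C_0$. It follows that $\bar h_k\le3h_k+\eps^2/J$ as functions of the skeleton. A second use of Lemma~\ref{lem:stop}(i) gives
\[
\E\min\Big\{1,\sum_kw_k(\bar U)\Big\}\le2\,\E\min\Big\{1,\sum_k\bar h_k(\bar U)\Big\}\lesssim\eps_{score}^2+\eta+\eps^2 .
\]
By Lemma~\ref{lem:stop}(ii), $\TV(\bar Y_\Gamma,\bar U_\Gamma)\lesssim\eps_{score}+\sqrt\eta+\eps$. Together with \eqref{eq:sde-close} and \eqref{eq:skeleton}, this proves the theorem.\qed

\begin{remark}
A direct comparison of path measures, as in \citet{chen23} and \citet{pad}, cannot give this result. If the error of the network oscillates on a scale finer than the steps, the drifts of the scheme and of the SDE differ by the full size of the error most of the time. Only the marginal laws are close, and Lemma~\ref{lem:block} measures this cancellation.
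\end{remark}

\section{Conclusion \& Future Work}

Under the manifold hypothesis, DDPM converges to the SDE of its own network at a rate independent of the ambient dimension, even if the network is inaccurate and irregular. The number of steps is linear in $d$ for a fixed error, and quadratic in the worst case for a fixed relative error.

Three questions remain open. We have no matching lower bound for the term $d\sqrt{1+\cE}/\eps$, so the exact complexity for $1\ll\cE\ll(\eps d)^{2/3}$ is unknown. Our hard networks make errors orthogonal to the data, and it would be interesting to know the answer for purely tangential errors. Finally, Theorem~\ref{thm:lower} concerns the DDPM update on grids chosen independently of the trajectory, and we do not know whether adaptive step sizes alone can avoid the quadratic cost.

\appendix

\section{Covering Numbers and Posterior Concentration}\label{app:manifold}

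We first verify \eqref{eq:cover}. Let $M$ have reach $\tau\ge e^{-C}$, and let $\rho=\frac12\min\{e^{-C},\Gamma^{-1/2}\}$. By \citet[Lemma~5.3]{nsw}, the part of $M$ within distance $\rho$ of any of its points has volume at least $(1-\rho^2/4\tau^2)^{d/2}\rho^d$ times the volume of the unit $d$-ball. This is at least $(\rho/2\sqrt d)^d$. A maximal $2\rho$-separated subset of $M$ therefore has at most $e^{dC}(2\sqrt d/\rho)^d$ points, and the balls of radius $2\rho\le\Gamma^{-1/2}$ around them cover $M$.

The following concentration bound is of the type proved by \citet{azangulov} and \citet{liyan}. We include a short proof.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:data}, for all $t\le\Gamma$,
\[
\E\exp\big((1+t)|X_0-m_t(Y_t)|^2/16\big)\le e^{d_\delta+2}.
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$. Partition $M$ into $N\le e^{d_\delta-1}$ Borel cells $M_i$, each contained in a ball of radius $\Gamma^{-1/2}$. Let $\mu_i=\mu(M_i)$, and let $p_i$ be the density of $Y_t$ given $X_0\in M_i$. Let $X'$ be a sample from $\pi_{t,Y_t}$, conditionally independent of $X_0$. The density $p$ of $Y_t$ is at least $\max\{\mu_ip_i,\mu_jp_j\}$, so
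\[
\PP(X_0\in M_i,\,X'\in M_j)=\int\frac{\mu_ip_i\,\mu_jp_j}{p}\le\sqrt{\mu_i\mu_j}\int\sqrt{p_ip_j}.
\]
Let $\Delta$ be the distance between the two balls. There is a vector $\theta$ of length $\Delta/2$ with $\ip{\theta,x'-x}\ge\Delta^2/2$ for all $x\in M_i$ and $x'\in M_j$. By Cauchy--Schwarz,
\[
\int\sqrt{p_ip_j}\le\Big(\int e^{\ip{\theta,y}}p_i\int e^{-\ip{\theta,y}}p_j\Big)^{1/2}\le\big(e^{t|\theta|^2-t\Delta^2/2}\big)^{1/2}=e^{-t\Delta^2/8}.
\]
On the event $\{X_0\in M_i,X'\in M_j\}$ we have $|X_0-X'|\le\Delta+4\Gamma^{-1/2}$, and hence $t|X_0-X'|^2/16\le t\Delta^2/8+2$. Summing over $i$ and $j$ gives
\[
\E e^{t|X_0-X'|^2/16}\le e^2\Big(\sum_i\sqrt{\mu_i}\Big)^2\le e^2N .
\]
Jensen's inequality lets us replace $X'$ by its conditional mean $m_t(Y_t)$. Since $|X_0-m_t(Y_t)|\le1$, replacing the factor $t$ by $1+t$ costs at most $e^{1/16}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

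The last two coordinates of $m$ vanish. Write $y'$ for the last two coordinates of $y$, and let $R^2=\cE/2\ge1/2$. For a Borel drift $b:[0,1]\times\R^2\to\R^2$ with $|b|\le R$, consider
\[
\hat m_t(y)=m_t(y)+\big(0,\ \Gamma^{-1/2}\,b_{t/\Gamma}(\Gamma^{-1/2}y')\big).
\]
This model is admissible because $1+t\le2\Gamma$. The process $U_s=\Gamma^{-1/2}\hat Y'_{\Gamma s}$ solves $dU_s=b_s(U_s)\,ds+dW_s$ on $[0,1]$, and the same rescaling turns DDPM into its Euler scheme $\bar U$. From now on $\tau_j$ and $\gamma_j$ refer to the rescaled grid, superscripts in parentheses denote coordinates, and $V=\sum_j\gamma_j^2$.

Let $\eps_*$ be the supremum of $\TV(\bar U_1,U_1)$ over all such drifts. A test function bounded by one has expectations under $\bar U_1$ and $U_1$ that differ by at most $2\eps_*$. This remains true after averaging over a random drift chosen independently of the grid. Put $p=1/(2\lceil\log_2(2K)\rceil)$. It is enough to prove
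\begin{equation}\label{eq:goal}
\eps_*\gtrsim\min\big\{p^8,\ p^3\cE/\sqrt K\big\},
\end{equation}
so we may assume $\eps_*\le c_1p^8$ for a small absolute constant $c_1$.

\subsection{Long Steps Are Rare}

Take $b_s=(R\xi_{\lfloor Ns\rfloor},0)$, where the $\xi_l$ are independent and uniform on $[-1,1]$. With $\sinc x=\sin x/x$, we have $\E\cos U_1^{(1)}=e^{-1/2}\sinc(R/N)^N$, which tends to $e^{-1/2}$ as $N\to\infty$. Let $G_l$ be the total length of the steps with $\lfloor N\tau_j\rfloor=l$, so that $\sum_lG_l^2\ge V$. The elementary inequality $|\sinc x|\le(1+x^2/3)^{-1/2}$ gives, for a fixed grid,
\[
\E\cos\bar U_1^{(1)}=e^{-1/2}\prod_l\sinc(RG_l)\le e^{-1/2}(1+R^2V/3)^{-1/2}.
\]
Averaging over the grid, we obtain
\begin{equation}\label{eq:V}
\E\min\{1,R^2V\}\lesssim\eps_* .
\end{equation}

The steps of length at most $2^{-\lceil\log_2(2K)\rceil}$ have expected total length at most $1/2$. So there is a dyadic number $h\in(1/(2K),1]$ such that the steps with length in $(h/2,h]$ have a total length $T$ with $\E T\ge p$. Call these steps \emph{marked}. Since $V\ge Th/2$ and $T\le1$, \eqref{eq:V} gives $p\min\{1,R^2h/2\}\lesssim\eps_*$, and hence $R^2h\lesssim c_1p^7$. Define
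\[
a=\frac{p}{4h},\qquad\beta=\frac{R}{\sqrt{2a}} .
\]
Then
\begin{equation}\label{eq:beta}
\beta\lesssim\sqrt{c_1}\,p^3,\qquad 1/a\le4\beta^2\le1,\qquad R\beta=R^2\sqrt{2h/p}\gtrsim\cE/\sqrt K .
\end{equation}

\subsection{A Drift That Every Grid Underestimates}

Now take the smooth, time-independent drift
\[
b(y)=R\,(-\sin\theta,\ \cos\theta),\qquad\theta=\sqrt{2a}\,y^{(1)}+\phi,
\]
where $\phi$ is uniform on $[0,2\pi]$. The first component biases the phase $\theta$ towards zero, and the second turns this bias into a net displacement. The mechanism is similar to stochastic Stokes drift \citep{jl}. We show that the scheme loses a fraction of order at least $p^3$ of this displacement.

Fix the grid. Write $\theta_j$ for the phase of $\bar U_{\tau_j}$, and put $x_j=a\gamma_j$ and $u_j=a\tau_j$. Then $\theta_{j+1}=\theta_j-2\beta x_j\sin\theta_j+\sqrt{2x_j}\,Z_j$ with independent standard normal $Z_j$. Taylor's formula gives
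\begin{align*}
\E[\cos\theta_{j+1}\mid\theta_j]&=e^{-x_j}\big(\cos\theta_j+\beta x_j(1-\cos2\theta_j)+O(\beta^2x_j^2)\big),\\
\E[\cos2\theta_{j+1}\mid\theta_j]&=e^{-4x_j}\big(\cos2\theta_j+O(\beta x_j)\big).
\end{align*}
By telescoping,
\begin{equation}\label{eq:tele}
\sum_{l<j}\Big(x_l+\frac{x_l^2}{2}\Big)e^{-(u_j-u_l)}\le\sum_{l<j}(e^{x_l}-1)e^{-(u_j-u_l)}\le1 .
\end{equation}
In particular, $c_{ij}:=\sum_{i\le l<j}x_le^{-(u_j-u_l)}$ lies in $[0,1]$. Iterating the second recursion gives $\E[\cos2\theta_l\mid\theta_i]=e^{-4(u_l-u_i)}\cos2\theta_i+O(\beta)$ for $i\le l$. Iterating the first then gives, for $i\le j$,
\[
\E[\cos\theta_j\mid\theta_i]=\beta c_{ij}+e^{-(u_j-u_i)}\cos\theta_i-\beta\cos2\theta_i\sum_{i\le l<j}x_le^{-(u_j-u_l)-4(u_l-u_i)}+O(\beta^2).
\]
Since $\theta_0$ is uniform, the case $i=0$ yields $\E\cos\theta_j=\beta c_{0j}+O(\beta^2)$. The last sum is at most $(u_j-u_i)e^{-(u_j-u_i)}$, so we also get $|\E\cos\theta_i\cos\theta_j|\lesssim\beta^2+e^{-(u_j-u_i)/2}$.

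Let $S=\sum_j\gamma_j\cos\theta_j$ and $\Psi=\sum_j\gamma_jc_{0j}\in[0,1]$. Using $\sum_{i<j}\gamma_ie^{-(u_j-u_i)/2}\le2/a\le8\beta^2$, we find
\[
\E S=\beta\Psi+O(\beta^2),\qquad\E S^2\lesssim\beta^2+V .
\]
The coordinate $\bar U_1^{(2)}$ is the sum of $RS$ and an independent standard normal variable. Take $\omega\in(0,1]$ with $z:=\omega R\beta\le1$. Since $|\sin x-x|\le x^2$,
\begin{equation}\label{eq:sin}
e^{\omega^2/2}\,\E\sin\big(\omega\bar U_1^{(2)}\big)=\E\sin(\omega RS)=z\Psi+O\big(z\beta+z^2+\min\{1,R^2V\}\big).
\end{equation}
The minimum is allowed because $\E\sin(\omega RS)$ and $z\Psi$ are both bounded by one.

The drift is Lipschitz, so the schemes on uniform grids converge in law to $U$ as the mesh tends to zero. Along these grids $V\to0$ and $\Psi\to\int_0^1(1-e^{-as})\,ds=1-O(\beta^2)$. So the left side of \eqref{eq:sin}, with $U$ in place of $\bar U$, equals $z+O(z\beta+z^2)$. We subtract the two expansions, average over the given random grid and use \eqref{eq:V}:
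\begin{equation}\label{eq:gap}
z\,\E[1-\Psi]\lesssim\eps_*+z\beta+z^2 .
\end{equation}

It remains to bound $1-\Psi=\sum_j\gamma_j(1-c_{0j})$ from below. By \eqref{eq:tele}, $1-c_{0j}\ge\frac12x_l^2e^{-(u_j-u_l)}$ for every $l<j$. Let $N_h$ be the number of marked steps, so that $\E N_h\ge p/h=4a$. At most $a$ pairs of consecutive marked steps start more than $1/a$ apart. So for at least $N_h-1-a$ marked steps $j$ there is a marked step $l<j$ with $u_j-u_l\le1$. For these, $\gamma_j\ge h/2$ and $x_l\ge ah/2$. As $a\ge1$,
\[
\E[1-\Psi]\ge2a\cdot\frac h2\cdot\frac{(ah/2)^2}{2e}=\frac{p^3}{512e}.
\]
Choose $\omega$ so that $z=\min\{R\beta,c_1p^3\}$. For small $c_1$, \eqref{eq:beta} shows that the last two terms of \eqref{eq:gap} are absorbed by its left side. Hence $\eps_*\gtrsim p^3z\gtrsim\min\{p^3\cE/\sqrt K,\,p^6\}$, which proves \eqref{eq:goal}.\qed

\section{Proofs of Lemmas}\label{app:lemmas}

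\subsection{Proof of Lemma~\ref{lem:block}}

By Brownian scaling we may take $H=1$, so that $R^2\le c_0\le1$ and $|b|\le2R$. Put $\varsigma=\norm{\Sigma}_F\le R^2$ and $\alpha=\log(1+n)/n$. We must show that the divergence is $\lesssim(r+\varsigma)^2(r/\sqrt n+\alpha)^2$.

We work on a space that carries a Brownian motion $W$ and, independently, the Poisson process. Let $\cF_s$ be generated by the whole Poisson process and by $W$ up to time $s$. We abbreviate $b_s(W_s)$, $a_s(W_s)$ and $Z_s(W_s)$ to $b_s$, $a_s$ and $Z_s$. All exponents $p$ below lie in $[2,32]$.

\paragraph{Duhamel's formula.} For an $\cF_s$-measurable random vector $F$ and $s<t\le1$, define
\[
\cK_tF=\frac{\E[\ip{F,W_t-W_s}\mid W_t]}{t-s}.
\]
Gaussian integration by parts shows that $\cK_tF$ is the unique function of $W_t$ with
\begin{equation}\label{eq:dual}
\E[\varphi(W_t)\,\cK_tF]=\E\ip{F,\nabla\varphi(W_t)}\qquad\text{for all }\varphi\in C_c^\infty(\R^D).
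\end{equation}
In particular it does not depend on the choice of $s$, and by the Markov property $F$ may be replaced by $\E[F\mid W_s]$. Given $\cF_s$, the variable $\ip{F,W_t-W_s}$ is a scalar Gaussian with variance $(t-s)|F|^2$. Hence, in every dimension,
\begin{equation}\label{eq:Kbound}
\norm{\cK_tF}_p\lesssim(t-s)^{-1/2}\norm F_p .
\end{equation}

Let $g$ be a progressively measurable process with $|g|\le2$, and let $L_s=\exp(\int_0^s\ip{g_u,dW_u}-\frac12\int_0^s|g_u|^2du)$ be its stochastic exponential. Then $\norm{L_s^{\pm1}}_p\lesssim1$. We have $L_s=1+\int_0^sL_u\ip{g_u,dW_u}$ and $\varphi(W_t)=\E\varphi(W_t)+\int_0^t\ip{\E[\nabla\varphi(W_t)\mid\cF_u],dW_u}$. The It\^o isometry and \eqref{eq:dual} therefore give
\begin{equation}\label{eq:duhamel}
\E[L_s\mid W_t]=1+\int_0^s\cK_t(L_ug_u)\,du,\qquad s\le t .
\end{equation}

\paragraph{The exact denoiser.} The process $Z_s$ is the stochastic exponential of $a$, and $Z_sa_s=\nabla Z_s$. We claim that for $t\le1$ and almost every $u<t$,
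\begin{equation}\label{eq:chaos}
\norm{\cK_t(\nabla Z_u)}_8\lesssim\varsigma,\qquad\text{and that}\qquad\sup_u\norm{b_u}_{16}\lesssim r+\varsigma .
\end{equation}
Let $Z_t^{(j)}$ be the component of $Z_t$ in the $j$-th Wiener chaos. The first component vanishes because $\nu$ is centered. For independent $\xi,\xi'\sim\nu$ we have $\E\ip{\xi,\xi'}^2=\varsigma^2$ and $|\ip{\xi,\xi'}|\le1$. So for $j\ge2$,
\[
\norm{Z_t^{(j)}}_2^2=\frac{t^j\,\E\ip{\xi,\xi'}^j}{j!}\le\frac{t^j\varsigma^2}{j!},\qquad
\norm{\nabla Z_t^{(j)}}_2^2=\frac jt\,\norm{Z_t^{(j)}}_2^2\le\frac{j\varsigma^2}{j!}.
\]
Hypercontractivity \citep[Chapter~5]{janson} states that $\norm F_p\le(p-1)^{j/2}\norm F_2$ for $F$ in a chaos of order at most $j$. By Minkowski's inequality this also holds for vectors. Summing over $j$ gives $\norm{\nabla Z_u}_{32}\lesssim\varsigma$. As $a_u=\nabla Z_u/Z_u$, the second claim follows from H\"older's inequality.

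For the first claim, Mehler's formula gives $\E[Z_u\mid W_t]=1+\sum_{j\ge2}(u/t)^jZ_t^{(j)}$. Differentiating \eqref{eq:duhamel} in its upper limit, we obtain $\cK_t(\nabla Z_u)=\sum_{j\ge2}ju^{j-1}t^{-j}Z_t^{(j)}$. Its $L^8$ norm is at most $\sum_{j\ge2}j\,7^{j/2}t^{j/2-1}\varsigma/\sqrt{j!}\lesssim\varsigma$.

\paragraph{Two Volterra equations.} Let $L$ be the stochastic exponential of $b_s$. Let $\bar L$ be that of $b_{\underline s}$, where $\underline s$ is the last grid point not exceeding $s$. By Girsanov's theorem, $q_t=\E[L_t\mid W_t]$ and $\bar q_t=\E[\bar L_t\mid W_t]$ are the densities of $U_t$ and $\bar U_t$ with respect to the law of $W_t$, evaluated at $W_t$. By Jensen's inequality, $\norm{q_t^{\pm1}}_p\lesssim1$ and $\norm{\bar q_t^{\pm1}}_p\lesssim1$. From \eqref{eq:duhamel},
\begin{equation}\label{eq:volterra}
q_t=1+\int_0^t\cK_t(q_ub_u)\,du .
\end{equation}

Let $\lambda_s$ be the law of $\underline s$. For $0\le u\le s<1$,
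\begin{equation}\label{eq:age}
\lambda_s([0,u])=\Big(\frac{1-s}{1-u}\Big)^n\le e^{-n(s-u)} .
\end{equation}
So $\lambda_s$ has an atom of mass $(1-s)^n$ at $0$ and density $n(1-s)^n(1-u)^{-n-1}$ on $(0,s)$. On the event $\underline s=u$ we have $\bar L_s=\bar L_uG_{u,s}$, where
\[
G_{u,s}=\exp\big(\ip{b_u,W_s-W_u}-(s-u)|b_u|^2/2\big).
\]
Given $\underline s=u$, the points in $(0,u)$ still form a Poisson process with the original intensity. In \eqref{eq:dual} we can therefore average $\bar L_u$ over these points and over the path before $u$, given $W_u$. This replaces it by $\bar q_u$, and \eqref{eq:duhamel} becomes the closed equation
\[
\bar q=1+\cT\bar q,\qquad\text{where}\quad(\cT\psi)_t:=\int_0^t\!\!\int\cK_t\big(\psi_ub_uG_{u,s}\big)\,\lambda_s(du)\,ds .
\]
The conditional moments of $G_{u,s}$ given $\cF_u$ are bounded. So for adapted $\psi$, \eqref{eq:Kbound} gives
\begin{equation}\label{eq:T}
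\norm{(\cT\psi)_t}_p\lesssim\sup_u\norm{\psi_ub_u}_p .
\end{equation}

The difference $\Delta=\bar q-q$ satisfies $\Delta=\cT\Delta+S$ with $S=1+\cT q-q$. Using \eqref{eq:volterra} and the form of $\lambda_s$, we write $S=S^{(1)}-S^{(2)}+S^{(3)}$, where
\begin{align*}
S_t^{(1)}&=\cK_t(b_0)\int_0^t(1-s)^n\,ds,\\
S_t^{(2)}&=\int_0^t\omega_t(u)\,\cK_t(q_ub_u)\,du,\qquad\omega_t(u)=\frac1{n+1}+\frac n{n+1}\Big(\frac{1-t}{1-u}\Big)^{n+1},\\
S_t^{(3)}&=\int_0^t\!\!\int\cK_t\big(q_ub_u(G_{u,s}-1)\big)\,\lambda_s(du)\,ds .
\end{align*}

\paragraph{The three error terms.} Since $a_0(0)=0$, the vector $b_0$ is deterministic with $|b_0|\le r$. By \eqref{eq:Kbound}, $\norm{S_t^{(1)}}_8\lesssim r\min\{t,1/n\}/\sqrt t$. This is at most $r/\sqrt n$ for all $t$, and equals $r/n$ at $t=1$.

For the second term, split
\[
q_ub_u=\nabla Z_u+(q_u-Z_u)a_u+q_u(b_u-a_u).
\]
The logarithm of $L_u/Z_u$ is $\int_0^u\ip{b_s-a_s,dW_s}-\frac12\int_0^u\ip{b_s-a_s,b_s+a_s}\,ds$, whose $L^{16}$ norm is $O(r)$. Since $|L_u-Z_u|\le(L_u+Z_u)|\log(L_u/Z_u)|$ and $Z_u$ is a function of $W_u$, we get $\norm{q_u-Z_u}_8\le\norm{L_u-Z_u}_8\lesssim r$. With \eqref{eq:Kbound} and \eqref{eq:chaos}, this gives
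\[
\norm{\cK_t(q_ub_u)}_8\lesssim\varsigma+r(t-u)^{-1/2}.
\]
Now $\omega_t(u)\le1/n+e^{-n(t-u)}$ for all $t$, while $\omega_1(u)=1/(n+1)$. Hence $\norm{S_t^{(2)}}_8\lesssim\varsigma/n+r/\sqrt n$ and $\norm{S_1^{(2)}}_8\lesssim(\varsigma+r)/n$. The improvement at $t=1$ is the reason for our choice of intensity.

For the third term, note that given $\cF_u$ the weight $G_{u,s}$ shifts $W_t$ by $(s-u)b_u$. The same shift is produced by the weight
\[
G'=\exp\big(\vartheta\ip{b_u,W_{u'}-W_u}-\vartheta^2(u'-u)|b_u|^2/2\big),\qquad u'=\frac{u+t}2,\quad\vartheta=\frac{s-u}{u'-u}\le2 .
\]
By \eqref{eq:dual}, we may replace $G_{u,s}$ by $G'$ inside $\cK_t$. Given $\cF_u$, the $L^8$ norm of $G'-1$ is $O((s-u)/\sqrt{t-u})$. Moreover $G'$ is $\cF_{u'}$-measurable. So \eqref{eq:Kbound} and \eqref{eq:chaos} give
\[
\norm{\cK_t\big(q_ub_u(G_{u,s}-1)\big)}_8\lesssim\norm{q_ub_u}_8\,\frac{s-u}{t-u}\lesssim(r+\varsigma)\,\frac{s-u}{(t-s)+(s-u)} .
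\]
The last fraction is concave and increasing in $s-u$. By \eqref{eq:age}, the mean of $s-u$ under $\lambda_s$ is at most $1/n$. Jensen's inequality yields
\[
\norm{S_t^{(3)}}_8\lesssim(r+\varsigma)\int_0^t\frac{ds}{n(t-s)+1}\le(r+\varsigma)\alpha .
\]

\paragraph{Conclusion.} Since $1/n\lesssim\alpha$ and $r,\varsigma\le1$, we have shown that
\[
\sup_t\norm{S_t}_8\lesssim r/\sqrt n+\alpha,\qquad\norm{S_1}_8\lesssim(r+\varsigma)\alpha .
\]
As $|b|\le2\sqrt{c_0}$, \eqref{eq:T} gives $\sup_t\norm{(\cT\Delta)_t}_8\le\frac12\sup_t\norm{\Delta_t}_8<\infty$ when $c_0$ is small. Hence $\sup_t\norm{\Delta_t}_8\lesssim r/\sqrt n+\alpha$. We use the equation $\Delta=\cT\Delta+S$ once more at $t=1$, now with $p=4$ and H\"older's inequality:
\[
\norm{\Delta_1}_4\lesssim\sup_u\norm{b_u}_8\,\sup_u\norm{\Delta_u}_8+\norm{S_1}_4\lesssim(r+\varsigma)\big(r/\sqrt n+\alpha\big).
\]
Finally, the KL divergence is at most the $\chi^2$ divergence, and
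\[
\E\big[\Delta_1^2/\bar q_1\big]\le\norm{\Delta_1}_4^2\,\norm{1/\bar q_1}_2\lesssim\norm{\Delta_1}_4^2 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:surrogate}}

Let $P$ and $Q$ be the laws of $Y$ and $\hat Y$. We define two bad events, show that they are exponentially unlikely under $P$, and then change the measure.

\paragraph{The posterior stays in the ball.} Let $\vartheta=\eps/(2(1+\Gamma))$. Let $\mathcal B_1$ be the set of paths with $\pi_{t,y_t}(B_k^c)>\vartheta$ for some $k<J$ and some $t\in[t_k,t_{k+1}]$. Under $P$, the process $\pi_{t,Y_t}(B_k^c)$ is a continuous martingale for $t\ge t_k$. Its mean is $\PP(|X_0-m_{t_k}(Y_{t_k})|>R_k/2)$. Doob's inequality, Lemma~\ref{lem:conc} and \eqref{eq:params} give, for large $C_0$,
\[
P(\mathcal B_1)\le J\vartheta^{-1}e^{d_\delta+2-\Lambda/64}\le\eps^4e^{-\cE\ell}.
\]

\paragraph{The covariances are summable.} Let $\Sigma_k$ be the covariance of $\pi_{t_k,y_{t_k}}$, and let $\cF_k$ be generated by the path up to $t_k$. With the convention $H_J=0$, set
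\[
\Phi_k=\min\{1,H_k\tr\Sigma_k\},\qquad g_k=H_k^2\norm{\Sigma_k}_F^2\,\one\{H_k\tr\Sigma_k\le1\}.
\]
The posterior mean at $t_{k+1}$ is at least as accurate as the best affine estimate of $X_0$ from the increment $Y_{t_{k+1}}-Y_{t_k}$, given $\cF_k$. So if $H_k\tr\Sigma_k\le1$, then
\[
\E_P[\tr\Sigma_{k+1}\mid\cF_k]\le\tr\big(\Sigma_k-H_k\Sigma_k^2(\Id_D+H_k\Sigma_k)^{-1}\big)\le\tr\Sigma_k-\tfrac12H_k\norm{\Sigma_k}_F^2 .
\]
Since $H_{k+1}\le(1+\kappa)H_k$, it follows that
\[
\E_P[\Phi_{k+1}\mid\cF_k]\le\Phi_k+\kappa-g_k/2 .
\]
This inequality is trivial when $H_k\tr\Sigma_k>1$. Telescoping from any index $k$ gives the almost sure bound
\[
\E_P\Big[\sum_{j\ge k}g_j\,\Big|\,\cF_k\Big]\le2(1+\kappa J)\le7\ell .
\]
We now use Khasminskii's argument. For every integer $q\ge1$ we have $(\sum_jg_j)^q\le q!\sum_{j_1\le\dots\le j_q}g_{j_1}\cdots g_{j_q}$. Summing out the largest index first and conditioning repeatedly gives $\E_P(\sum_jg_j)^q\le q!\,(7\ell)^q$. Hence $\E_P\exp(\sum_jg_j/(14\ell))\le2$. For large $C_0$, the event $\mathcal B_2=\{\sum_jg_j>A/4\}$ thus satisfies
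\[
P(\mathcal B_2)\le2e^{-C_0(1+\cE)\ell/56}\le\eps^4e^{-\cE\ell}.
\]

\paragraph{Change of measure.} Write $\Delta_t=\hat m_t(y_t)-m_t(y_t)$, and let $W$ be the driving Brownian motion under $Q$. Then
\[
\frac{dQ}{dP}=\exp\Big(\int_0^\Gamma\ip{\Delta_t,dW_t}-\frac12\int_0^\Gamma|\Delta_t|^2dt\Big)\cdot\exp\Big(\int_0^\Gamma|\Delta_t|^2dt\Big).
\]
The first factor has mean one under $Q$, so it exceeds $\eps^{-2}$ with probability at most $\eps^2$. On the event $\mathcal A$ of Assumption~\ref{as:model}, the second factor is at most $e^{\cE\log(1+\Gamma)}\le e^{\cE\ell}$. Therefore
\[
Q\big(\mathcal A\cap(\mathcal B_1\cup\mathcal B_2)\big)\le\eps^2+\eps^{-2}e^{\cE\ell}\,P(\mathcal B_1\cup\mathcal B_2)\le3\eps^2 .
\]

It remains to check that $f=\hat m$ along any path in $\mathcal A\setminus(\mathcal B_1\cup\mathcal B_2)$. On such a path each $B_k$ has mass at least $1/2$ under $\pi_{t_k,y_{t_k}}$, so $\Sigma_k'\preceq2\Sigma_k$. Also $H_k\tr\Sigma_k\le H_k(R_k^2/4+\vartheta)\le1$. Hence $\sum_kH_k^2\norm{\Sigma_k'}_F^2\le4\sum_kg_k\le A$, and every block is active. For $t$ in block $k$, the vector $m_t'$ is the mean of $\pi_{t,y_t}$ conditioned on $B_k$. Since $\diam M\le1$ and $\cE\ge\eps^2$, we get $|m_t'-m_t(y_t)|\le\vartheta\le r_k/2$. On $\mathcal A$ we also have $|\hat m_t(y_t)-m_t(y_t)|\le r_k/2$. So the clipping has no effect, and $f_t(y)=\hat m_t(y_t)$.\qed

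\subsection{Proof of Lemma~\ref{lem:stop}}

(i) We have the pointwise inequalities
\begin{align*}
\min\Big\{1,\sum_kw_k\Big\}&\le\one\Big\{\sum_kh_k>1\Big\}+\sum_kw_k\,\one\Big\{\sum_{j\le k}h_j\le1\Big\},\\
\min\Big\{1,\sum_kh_k\Big\}&\le\one\Big\{\sum_kw_k>1\Big\}+\sum_kh_k\,\one\Big\{\sum_{j<k}w_j\le1\Big\}.
\end{align*}
The indicators inside the last sums are $\cF_k$-measurable, so $w_k$ and $h_k$ can be exchanged there without changing the expectations. After the exchange, the first sum is at most $\min\{1,\sum_kh_k\}$ and the second is at most $\min\{2,\sum_kw_k\}$. Taking expectations gives both bounds.

(ii) Put $\chi=\E\min\{1,w\}$. Consider a third scheme that uses $\tilde f$ at step $j$ if $\sum_{i\le j}\gamma_i|f_{\tau_i}-\tilde f_{\tau_i}|^2\le1$, and uses $f$ otherwise. By the chain rule, the KL divergence of the first scheme from the third is at most $\chi/2$, where both are taken jointly with the grid. By Pinsker's inequality they are within $\sqrt\chi/2$ in TV. When driven by the same noise, the third scheme coincides with the second unless $w>1$ along it. This has probability at most $\chi+\sqrt\chi/2$. The total distance is at most $\chi+\sqrt\chi\le2\sqrt\chi$.\qed

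\end{document}
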